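# Sharp Constants in Tolerant Uniformity and Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Huber tester of Gupta and Price separates the uniform distribution on $m$ elements from all $\varepsilon$-far distributions with $(1+o(1))\sqrt{m\log(1/\delta)}/\varepsilon^2$ samples. We determine how far this bound extends when the tester must also accept every distribution within distance $\rho$ of uniform. The published bounds for this tolerant problem differ by a factor $\log m$.

For small $\varepsilon$ and $\delta$, a large domain, and $\rho\ll\varepsilon^2$, we show that the sample complexity is
$$\frac{1+o(1)}{\varepsilon^2}\left(\sqrt{m\log\tfrac1\delta}+\frac{\rho m}{4L}\right),\qquad L=\log\left(\frac1{\varepsilon^2}+\frac{\rho^2m}{\varepsilon^2\log(1/\delta)}\right).$$
The lower bound holds for all testers and comes from an explicit pair of priors. Every convex statistic, including Huber's, loses a factor $2L$ in the second term. We also find the tolerance at which the Gupta–Price constant stops being attainable, throughout their parameter regime. Finally, we find the sharp constant for tolerant identity testing. The uniform distribution is not the hardest reference: another can require $5/4$ times as many samples, and in our regime this is the largest possible ratio.

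## 1 Introduction

A uniformity tester receives $n$ samples from a distribution $q$ on $[m]$. With probability $1-\delta$, it must accept if $q$ is uniform and reject if $q$ is $\varepsilon$-far from uniform in total variation. The order of the sample complexity is known [Pan08, DGPP18]. Gupta and Price [GP22] observed that the order alone can rank testers incorrectly. They designed a statistic, based on the Huber loss, that succeeds with $(1+o(1))n_0$ samples, where
$$n_0:=\frac{\sqrt{m\ell}}{\varepsilon^2},\qquad \ell:=\log\frac1\delta .$$

Their guarantee assumes that a good source is *exactly* uniform. A *tolerant* tester [PRR06] must accept every $q$ within distance $\rho$ of uniform. Let $n^*$ be the least number of samples such a tester can use. For constant $\delta$ and $\rho\le\varepsilon^2$, Canonne, Jain, Kamath and Li [CJKL22] proved
$$\frac{\sqrt m}{\varepsilon^2}+\frac{\rho m}{\varepsilon^2\log m}\ \lesssim\ n^*\ \lesssim\ \frac{\sqrt m}{\varepsilon^2}+\frac{\rho m}{\varepsilon^2},\tag{1}$$
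and asked whether the logarithmic gap can be closed. How much tolerance is compatible with the sharp constant of [GP22], and what exactly does more tolerance cost?

Throughout, $0\le\rho<\varepsilon\le1/3$ and $\delta\le1/3$. Statements concern sequences of parameters with $m\to\infty$, and $a\ll b$ means $a/b\to0$. Logarithms are natural.

**The cost of tolerance.** Define
$$n_1:=\frac{\rho m}{4\varepsilon^2L},\qquad L:=\log\left(\frac1{\varepsilon^2}+\frac{\rho^2m}{\varepsilon^2\ell}\right).$$

**Assumption 1.** $\rho\ll\varepsilon^2$ and $n_0\le m^{1-\Omega(1)}$. In addition, either $\varepsilon,\delta\ll1$ or $n_1\gg n_0$.

**Theorem 1.1 (Uniformity).** *Under Assumption 1,*
$$n^*=(1+o(1))(n_0+n_1).$$

For example, let $\varepsilon$ and $\delta$ be constant and let $\rho=m^{-a}$ with $0<a<1/2$. Then
$$n^*=(1+o(1))\frac{m^{1-a}}{4(1-2a)\,\varepsilon^2\log m}.$$
The lower bound applies even to testers that only have to accept mixtures $(1-\rho)\cdot\text{uniform}+\rho\, q'$.

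**How much tolerance is free?** The next result covers the whole regime of the Huber theorem in [GP22], including $n\gg m$.

**Theorem 1.2 (Free tolerance).** *Let $\varepsilon,\delta\ll1$ and $\ell\ll m$. Then $n^*=(1+o(1))n_0$ if and only if*
$$\rho\ \ll\ \rho_*:=\min\left\{\Big(\frac{\ell}{m}\Big)^{1/2}\log\frac1\varepsilon,\ \ \varepsilon\Big(\frac\ell m\Big)^{1/4}\right\}.$$

**Limits of convex statistics.** The collisions, TV and Huber testers all accept when a convex symmetric function of the histogram is at most a threshold. No tester of this form reaches the bounds above.

**Theorem 1.3 (Convex statistics).** *Let $m^{-1/2}\ll\rho\ll\varepsilon^2$. A tolerant tester that thresholds a convex symmetric statistic needs at least $(1-o(1))\frac{\rho m}{2\varepsilon^2}=(2-o(1))L\,n_1$ samples.*

**Other reference distributions.** In identity testing, a known reference $p$ replaces the uniform distribution. This problem reduces to uniformity testing at the cost of a constant factor [Gol16], and [GP22] raise the question of avoiding that loss. With tolerance, some loss is unavoidable. Let $n^*_{\rm id}$ be the largest tolerant sample complexity over all references on $[m]$.

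**Theorem 1.4 (Identity).** *Under Assumption 1, $n^*_{\rm id}=(1+o(1))\,\Phi(n_0,n_1)$, where*
$$\Phi(n_0,n_1):=\max_{0\le x\le1}\left(\sqrt{x\,n_1}+(1-x)^{1/4}\sqrt{n_0}\right)^2 .$$
*We have $n_0+n_1\le\Phi(n_0,n_1)\le\frac54(n_0+n_1)$, with equality on the right when $n_1=\frac32n_0$.*

The reference that attains $5/4$ spreads almost all of its mass over a quarter of the domain.

| Reference | Testers | Samples, up to $1+o(1)$ |
|---|---|---|
| Uniform | All | $n_0+n_1$ (Theorem 1.1) |
| Uniform | Convex symmetric | at least $2Ln_1$ (Theorem 1.3) |
| Worst case | All | $\Phi(n_0,n_1)$ (Theorem 1.4) |

*Figure 1: The cost of tolerance, under the hypotheses of each theorem.*

### 1.1 Related work

The closest works are [GP22] and [CJKL22]. For constant $\delta$, the latter shows that tolerance $\min\{m^{-1/2},\varepsilon m^{-1/4}\}$ costs only a constant factor. It also suggests that higher moments may be needed to close the gap in (1), and Theorem 1.3 supports this. Free tolerance in Gaussian models goes back to Ingster [Ing01]. Kania, Manole, Wasserman and Balakrishnan [KMWB25] give the Gaussian tradeoff up to logarithmic factors.

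Other work on sharp constants concerns $\rho=0$. Huang and Meyn [HM13] treat constant $\varepsilon$ with $n\ll m$, and Kipnis [Kip23, Kip26] treats constant error probability. Both prove lower bounds against all testers. At the other extreme, $\rho=\Theta(\varepsilon)$, the problem is essentially distance estimation, whose order is known [VV11a, VV11b, JHW18].

We use several ideas from this literature. Pairing unbiased estimators with hard-to-distinguish priors is standard in functional estimation [CL11, VV11b, WY16]. Valiant and Valiant [VV11a] build priors on the roots of a Laguerre-based polynomial, with weights given by its reciprocal derivative. We do the same with a sine function. Adding common heavy elements to both hypotheses comes from closeness testing [BFR+00, Val11]. Lemma B.1 is a version of the tilting argument of [SGB67]. For identity testing we use the splitting of [DK16] and a capped form of the weights $p_j^{-2/3}$ of [VV17].

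### 1.2 Future work

We do not find the constant when $\varepsilon^2\lesssim\rho\ll\varepsilon$. When $n_0\ge m^{1-o(1)}$, Theorem 1.2 locates the end of free tolerance but does not give the tradeoff beyond it. It would also be interesting to compute the analogue of $\Phi$ for closeness testing.

## 2 Proof Overview

### 2.1 The Tester

Draw a Poisson number of samples, so that bin $j$ has count $Y_j\sim\mathrm{Poi}(\lambda+s_j)$ with $\lambda=n/m$. We design a statistic $\sum_jf(Y_j)$ through its mean $\mathbb Ef(Y_j)$, viewed as a function of the shift $s=s_j$.

Suppose this mean is about $s^2$ near zero. As in [GP22], the expectation gap is then $4\varepsilon^2\lambda n$ and the variance is $2m\lambda^2$. Suppose also that the mean lies between $0$ and $s/K$ for $s>0$. A $\rho$-close distribution then moves the expectation by at most about $\rho n/K$. With Gaussian tails we need
$$4\varepsilon^2\lambda n\ \ge\ 4\lambda\sqrt{m\ell}+\frac{\rho n}K,\qquad\text{that is,}\qquad n\ge n_0+\frac{\rho m}{4\varepsilon^2K}.$$

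To make $K$ large, we use a modification of the oscillating mean $\frac sK\sin^2\sqrt{Ks}$. Its unbiased estimator has size about $e^{K/2}$. Up to roughly $\rho n$ bins can be unusually heavy, so they add variance about $\rho ne^K$. This is affordable until $e^K\approx\rho n/\ell$, which gives $K\approx L$.

### 2.2 The Hard Instance

The close distribution places heavy bins at the maxima of $\sin^2\sqrt{Ls}$, which are proportional to the odd squares. The far distribution perturbs ordinary bins by $\pm2\varepsilon\lambda$ and places heavy bins at the zeros, which are proportional to the even squares.

With the right weights, the difference between the two laws of a count is a contour integral. This integral is bounded pointwise by $e^{-L/2}$ times an explicit Poisson mixture. Adding that mixture to both sides hides the difference. We hide a fraction $n_1/(n_0+n_1)$ of the perturbation this way, and the rest is too small to detect with error $\delta$.

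For identity testing, the hidden perturbation is equally effective on bins of negligible reference mass. The unhidden one is harder to detect on heavier bins. Placing them on separate parts of the domain gives $\Phi$.

### 2.3 Organization of the Appendix

Appendix A collects basic facts. Appendices B and C prove the lower and upper bounds of Theorem 1.1. Appendices D, E and F prove Theorems 1.4, 1.2 and 1.3, respectively.

## A Preliminaries

The letters $C,c$ denote positive absolute constants that may change between occurrences. The parameter $\gamma>0$ is a small constant, fixed before $m\to\infty$. The notation $O(\gamma)$ hides an absolute constant, while other asymptotic notation may depend on fixed constants such as $\gamma$. By passing to subsequences, we may assume that ratios of parameters converge in $[0,\infty]$.

**Parameters.** Put $N=n_0+n_1$. With $z=\rho\sqrt{m/\ell}$, we have $e^L=(1+z^2)/\varepsilon^2$ and $N/n_0=1+z/(4L)$. Since $L>2$,
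$$\frac{e^L}{16L^2}\le\frac{\varepsilon^2N^2}{m\ell}\le2e^L.\tag{2}$$
Assumption 1 implies $1\ll L=O(\log m)$ and $LN\ll m$. Whenever $n_0\ll m$, we also have $\ell\ll\min(m,n_0)$.

**Poisson variables.** Let $Y\sim\mathrm{Poi}(t)$, let $f$ have polynomial growth, and put $\Psi(t)=\mathbb Ef(Y)$. Write $\nabla f(k)=f(k+1)-f(k)$. Then $\Psi^{(r)}(t)=\mathbb E\nabla^rf(Y)$. Parseval's identity for the Charlier polynomials states that
$$\mathbb Ef(Y)^2=\sum_{r\ge0}\frac{t^r}{r!}\Psi^{(r)}(t)^2.\tag{3}$$
The terms with $r\ge1$ sum to the variance.

Suppose $|\nabla f|\le B$ and $|\theta|B\le1$. Symmetrizing with an independent copy $Y'$ gives
$$\mathbb Ee^{\theta(f(Y)-\Psi(t))}\le\mathbb E\cosh\big(\theta B(Y-Y')\big)=e^{2t(\cosh\theta B-1)}\le e^{2\theta^2B^2t}.\tag{4}$$

**Depoissonization.** If $n\gg\ell$, the Poisson tail bound turns a tester with $\mathrm{Poi}(n)$ samples and error $\delta/2$ into one with $(1+o(1))n$ samples and error $\delta$.

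## B Lower Bound (Theorem 1.1)

### B.1 From priors to sample complexity

Given a base rate $\lambda$ and a finite signed measure $\mu$ on $[-\lambda,\infty)$, define
$$P_\mu(k)=\int e^{-(\lambda+s)}\frac{(\lambda+s)^k}{k!}\,d\mu(s).$$
Let $\mathbf 1_z$ be the unit mass at $z$. For $0<h\le\lambda$, put $\bar\mu=\frac12(\mathbf 1_h+\mathbf 1_{-h})$, $P=P_{\mathbf 1_0}$ and $\bar P=P_{\bar\mu}$. For compactly supported $\mu$,
$$\sum_k\frac{P_\mu(k)^2}{P(k)}=\iint e^{ss'/\lambda}\,d\mu(s)\,d\mu(s')=\sum_{r\ge0}\frac{(\int s^rd\mu)^2}{r!\,\lambda^r}.\tag{5}$$

**Lemma B.1.** *For $j\in[m]$, let $P_{0,j},P_{1,j}$ be distributions on $\mathbb N$ with average $M_j$. Put $r_j=(P_{1,j}-P_{0,j})/(2M_j)$, and suppose $\mathbb E_{M_j}r_j^2\le1/2$. Let $\Sigma$ be the least possible sum of the two error probabilities in testing $\prod_jP_{0,j}$ against $\prod_jP_{1,j}$. Then*
$$-\log\Sigma\le\frac12\sum_j\mathbb E_{M_j}r_j^2+C\sum_j\mathbb E_{M_j}|r_j|^3+C\Big(\sum_j\mathbb E_{M_j}r_j^2\Big)^{1/2}.$$

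*Proof.* Let $b_j=\mathbb E_{M_j}\sqrt{1-r_j^2}\ge1/2$. Since $\sqrt{1-r^2}\ge1-r^2/2-r^4/2$,
$$-\log b_j\le\tfrac12\mathbb E_{M_j}r_j^2+2\,\mathbb E_{M_j}|r_j|^3.$$
Let $\tilde{\mathbb E}$ denote expectation under the product of the laws $\sqrt{P_{0,j}P_{1,j}}/b_j$. Put $\xi_j=\frac12\log(P_{1,j}/P_{0,j})=\operatorname{artanh}r_j$. The quantity $\Sigma$ is the sum of the pointwise minimum of the two product laws. By Jensen's inequality and independence,
$$\Sigma=\Big(\prod_jb_j\Big)\tilde{\mathbb E}\,e^{-|\sum_j\xi_j|}\ge\Big(\prod_jb_j\Big)\exp\Big(-\sum_j|\tilde{\mathbb E}\xi_j|-\big(\textstyle\sum_j\tilde{\mathbb E}\xi_j^2\big)^{1/2}\Big).$$
On $[-1,1]$ we have $\sqrt{1-r^2}\operatorname{artanh}r=r+O(|r|^3)$ and $\sqrt{1-r^2}\operatorname{artanh}^2r=O(r^2)$. Since $\mathbb E_{M_j}r_j=0$, the bound follows. ∎

**Lemma B.2.** *Let $h\ll\min(\lambda,\sqrt\lambda)$, $\tau=h^2/\lambda$ and $\xi=\bar P/P-1$. Then $\mathbb E_P\xi^2=(\frac12+o(1))\tau^2$ and $\mathbb E_P|\xi|^3=o(\tau^2)$.*

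*Proof.* By (5), the second moment is $\cosh\tau-1$.

Let $\Lambda_s(k)=e^{-s}(1+s/\lambda)^k$, so that $\xi=\frac12(\Lambda_h+\Lambda_{-h})-\Lambda_0$. Taylor's formula gives $\|\xi\|_3\le\frac{h^2}2\max_{|s|\le h}\|\partial_s^2\Lambda_s\|_3$ in $L^3(P)$. With $t=\lambda+s$, we have $\partial_s^2\Lambda_s(k)=\Lambda_s(k)((k-t)^2-k)/t^2$. Setting $t'=t^3/\lambda^2$,
$$\|\partial_s^2\Lambda_s\|_3^3=e^{t'-\lambda-3s}\,t^{-6}\,\mathbb E_{Y\sim\mathrm{Poi}(t')}\big|(Y-t)^2-Y\big|^3 .$$
The exponent is at most $4\tau$. Both $t$ and $t'$ are $\Theta(\lambda)$, and $|t-t'|=O(h)$. For $\lambda\ge1$, the last expectation is $O(\lambda^3)$ by the Poisson moment bounds. For $\lambda\le1$ it is $O(\lambda^2)$, because $(Y-t)^2-Y=Y(Y-1)-2tY+t^2$. Hence $\mathbb E_P|\xi|^3=O(\tau^3+\tau^3/\lambda)=o(\tau^2)$. ∎

**Definition B.3.** Fix $0<\gamma<1/20$, and let $\ell\ll\min(m,n)$. An *instance* consists of a reference $p$, with base rates $\lambda_j=np_j$, and the following data for each bin: numbers $0<h_j\le\lambda_j$ and $0\le a_j\le1$, and probability measures $\mu_{0,j},\mu_{1,j}$. The domain consists of one or two blocks of size $\Theta(m)$, and $p_j$ and these data are constant on each block. We require:

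- **(I1)** $\mu_{0,j}\{0\}=1-o(1)$, each of $\mu_{1,j}\{\pm h_j\}$ is $\frac12+o(1)$, and $\sum_jh_j\ge2(1+3\gamma)\varepsilon n$.
- **(I2)** For some $0\le\bar s\le o(1)\cdot\rho n/\ell$, the measure $\mu_{0,j}$ is supported on $[0,\bar s]$ and $\mu_{1,j}$ on $\{\pm h_j\}\cup[0,\bar s]$.
- **(I3)** $\sum_j\int s\,d\mu_{0,j}\le(1-\gamma)\rho n$ and $\sum_j\int s\,d\mu_{1,j}=o(n)$.
- **(I4)** On each block, either $a_j=0$ or $h_j\ll\min(\lambda_j,\sqrt{\lambda_j})$.

For each bin, put $M=\frac12(P_{\mu_0}+P_{\mu_1})$ and define the *remainder* $R=P_{\mu_1}-P_{\mu_0}-a(\bar P-P)$. Set
$$X^2=\frac1{16}\sum_j\frac{a_j^2h_j^4}{\lambda_j^2},\qquad W^2=\sum_j\sum_k\min\left\{|R_j(k)|,\frac{R_j(k)^2}{M_j(k)}\right\}.$$

**Lemma B.4.** *There is an absolute constant $C_0$ with the following property. Given an instance, let $D=X+C_0W$. Suppose that either $D\ll\sqrt\ell$, or $\ell\gg1$ and $D\le(1-\Omega(1))\sqrt\ell$. Then every tolerant tester for $p$ uses more than $(1-2\gamma)n$ samples.*

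*Proof.* Under hypothesis $b\in\{0,1\}$, draw independent $s_j\sim\mu_{b,j}$. Put $T_j=\lambda_j+s_j$, $T=\sum_jT_j$ and $q_j=T_j/T$, and draw $Y_j\sim\mathrm{Poi}(T_j)$. Given the rates and $\sum_jY_j$, a random ordering of these observations is an i.i.d. sample from $q$.

*A tester distinguishes the hypotheses.* By Chernoff bounds, each of the following events fails with probability $e^{-\omega(\ell)}=o(\delta)$.

1. Under $b=0$, $\sum_js_j\le\rho n$. This uses (I2) and (I3).
2. Under $b=1$, each of the shifts $\pm h_j$ occurs on at least a $(1-\gamma)/2$ fraction of each block.
3. Under $b=1$, $T\le(1+\gamma)n$. This uses (I3) and $0\le T_j\le2\lambda_j+\bar s=o(n/\ell)$.
4. Under either hypothesis, $\sum_jY_j\ge(1-2\gamma)n$. Indeed, $T\ge n$ under $b=0$, and event 2 gives $T\ge(1-\gamma)n$ under $b=1$.

On event 1, $q$ is a mixture that gives $p$ weight at least $1-\rho$. On events 2 and 3, pair up bins with opposite shifts within each block. Each pair contributes at least $2h_j$ to $\sum_j|T_j-p_jT|$, so
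$$\|q-p\|_{TV}\ge\frac{(1-\gamma)\sum_jh_j}{2(1+\gamma)n}\ge\varepsilon .$$
A tester with at most $(1-2\gamma)n$ samples would therefore give $\Sigma\le(2+o(1))\delta$ for the two laws of $Y$.

*The hypotheses are too close for this.* In each bin, $|r|\le r'+r''$, where
$$r'=\min\Big\{1,\frac{a|\bar P-P|}{2M}\Big\},\qquad r''=\min\Big\{1,\frac{|R|}{2M}\Big\}.$$
Directly, $\sum_j\mathbb E_M(r'')^3\le\sum_j\mathbb E_M(r'')^2\le W^2$.

By (I1), $2M\ge(1-o(1))(2+\xi)P$, where $\xi=\bar P/P-1\ge-1$. Since $1/(2+\xi)\le(1+|\xi|)/2$,
$$\mathbb E_M(r')^2\le(1+o(1))\frac{a^2}4\mathbb E_P(\xi^2+|\xi|^3),\qquad\mathbb E_M(r')^3\le a^2\,\mathbb E_P|\xi|^3.$$
By (I4) and Lemma B.2, these sum over the bins to at most $(2+o(1))X^2$ and $o(1)X^2$.

In particular, $\mathbb E_Mr^2=O(\ell/m)=o(1)$ in each bin. Lemma B.1 and Minkowski's inequality give $-\log\Sigma\le(1+o(1))D^2+CD$ for a suitable $C_0$. In the first case of the lemma, this gives $\Sigma/\delta\ge e^{(1-o(1))\ell}\ge3-o(1)$. In the second, it gives $\Sigma/\delta\to\infty$. Both contradict $\Sigma\le(2+o(1))\delta$. ∎

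### B.2 Odd squares against even squares

**Lemma B.5.** *Let $L\gg1$, $0<h\le\lambda$, $Lh\ll1$ and $\alpha\in[0,1]$. There are probability measures $\mu_0$ on $[0,e^{3L/4}]$ and $\mu_1$ on $\{\pm h\}\cup[0,e^{3L/4}]$, and a number $0\le a\le1-\alpha$, such that:*

1. *$\mu_0\{0\}=1-o(1)$, and each of $\mu_1\{\pm h\}$ is $\frac12+o(1)$;*
2. *$\int s\,d\mu_0\le(1+o(1))\alpha Lh^2$ and $\int s\,d\mu_1=O(Lh^2)$;*
3. *the remainder satisfies $\sum_k\min\{|R(k)|,R(k)^2/M(k)\}=O(h^2e^{-L}/L)$.*

*If $\alpha=0$, then $\mu_0=\mathbf 1_0$ and $\mu_1=\bar\mu$.*

*Proof.* **The weights.** Define the entire functions
$$\sigma(s)=\frac{\sin(2\sqrt{Ls})}{2\sqrt{Ls}},\qquad Q(s)=s(s^2-h^2)\,\sigma(s).$$
The zeros of $Q$ are $0$, $\pm h$, and $z_i=\pi^2i^2/(4L)$ for $i\ge1$. All are simple, and $\sigma'(z_i)=(-1)^i/(2z_i)$. Let
$$\Delta=h^2\sum_{Q(z)=0}\frac{\mathbf 1_z}{Q'(z)}=\Delta_+-\Delta_-.$$
With $c_i=2h^2/(z_i^2-h^2)$, its two parts are
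$$\Delta_-=\mathbf 1_0+\sum_{i\text{ odd}}c_i\mathbf 1_{z_i},\qquad\Delta_+=\frac{\mathbf 1_h}{2\sigma(h)}+\frac{\mathbf 1_{-h}}{2\sigma(-h)}+\sum_{i\text{ even}}c_i\mathbf 1_{z_i}.$$
We have $\sigma(\pm h)=1+O(Lh)$, $\sum_ic_i=O(L^2h^2)=o(1)$ and $\sum_ic_iz_i=O(Lh^2)$. More precisely,
$$\sum_{i\text{ odd}}c_iz_i=(1+o(1))\frac{8Lh^2}{\pi^2}\sum_{i\text{ odd}}\frac1{i^2}=(1+o(1))Lh^2.\tag{6}$$

**A contour integral.** Let $y\ge\sqrt L/2$. The region $\{s:|\operatorname{Im}\sqrt s|\le y\}$ contains every zero of $Q$. Its boundary is the parabola $s=(u+\mathrm iy)^2$, $u\in\mathbb R$.

If $F$ is entire and bounded on this region, then $\int F\,d\Delta$ is the integral of $h^2F/(2\pi\mathrm iQ)$ along the parabola. To see this, apply the residue theorem after closing the contour along an arc $\operatorname{Re}(2\sqrt{Ls})=(i+\frac12)\pi$. On that arc $|\sin(2\sqrt{Ls})|\ge1$, so its contribution tends to zero as $i\to\infty$.

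On the parabola, $|s|=u^2+y^2$, $|ds|=2|s|^{1/2}du$, and $|Q(s)|\ge c|s|^{5/2}e^{2\sqrt Ly}/\sqrt L$. Hence
$$\Big|\int F\,d\Delta\Big|\le Ch^2\sqrt L\,e^{-2\sqrt Ly}\int_{\mathbb R}\frac{|F((u+\mathrm iy)^2)|}{(u^2+y^2)^2}\,du.\tag{7}$$
Taking $F=1$ and $y\to\infty$ shows that $\Delta_+$ and $\Delta_-$ have the same mass.

Next take $F(s)=e^{-\lambda-s}(\lambda+s)^k/k!$ and $y=\sqrt L/2$. Since $|s|-\operatorname{Re}s=2(\operatorname{Im}\sqrt s)^2$, we have $|F(s)|\le e^{L/2}F(|s|)$ throughout the region. Let $\nu$ be the law of $\frac L4(1+v^2)$, where $v$ has density $\frac2\pi(1+v^2)^{-2}$. Substituting $u=yv$ in (7) gives
$$|P_\Delta(k)|\le Ce^{-L/2}\cdot\frac{h^2}L\,P_\nu(k)\qquad\text{for every }k.\tag{8}$$
The mean of $\nu$ is $L/2$.

**The priors.** The two measures
$$(1-\alpha)\mathbf 1_0+\alpha\Big(\Delta_-+\frac{h^2}L\nu\Big)\qquad\text{and}\qquad(1-\alpha)\bar\mu+\alpha\Big(\Delta_++\frac{h^2}L\nu\Big)$$
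have the same mass $Z$, with $1\le Z\le1+o(1)$. Divide them by $Z$, and move all mass above $\bar s=e^{3L/4}$ to the point $0$. Call the results $\mu_0$ and $\mu_1$, and put $a=(1-\alpha)/Z$. Claims 1 and 2 follow from the estimates on the weights and (6).

For claim 3, note that $c_i=O(h^2L^2/i^4)$ and $\nu(\bar s,\infty)=O((L/\bar s)^{3/2})$. So the mass moved is $O(h^2\sqrt L\,\bar s^{-3/2})=O(h^2e^{-L}/L)$.

Before this move, the remainder is $\alpha P_\Delta/Z$. Let $J$ be the Poisson mixture of the measure $\frac{\alpha h^2}{ZL}\nu$ restricted to $[0,\bar s]$. Both priors contain that measure, so $J\le M$. Also $\sum_kJ(k)\le h^2/L$. By (8),
$$|R|\le Ce^{-L/2}J+R',\qquad\text{where }R'\ge0\text{ and }\sum_kR'(k)=O(h^2e^{-L}/L).$$
At each $k$, $|R|$ is at most twice one of these two terms. Therefore $\min\{|R|,R^2/M\}\le4C^2e^{-L}J+2R'$. Summing over $k$ proves claim 3. ∎

### B.3 Putting it together

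**Proposition B.6.** *Suppose $LN\ll m$, and either $\varepsilon,\delta\ll1$ or $n_1\gg n_0$. Then $n^*\ge(1-o(1))N$.*

*Proof.* In both cases $L\gg1$. Let $\alpha=\lim n_1/N$, and set
$$n=(1-10\gamma)N,\qquad\lambda=\frac nm,\qquad h=2(1+3\gamma)\varepsilon\lambda,\qquad\kappa=(1+3\gamma)^2(1-10\gamma)\le1-4\gamma .$$
Use the uniform reference, with the priors of Lemma B.5 in every bin. Then (I1) holds. If $\alpha=0$, (I2) and (I3) hold with $\bar s=0$.

If $\alpha>0$, then (2) gives $\rho n/\ell=4L\varepsilon^2n_1n/(m\ell)\gtrsim e^L/L$, so (I2) holds. The total expected shift under $\mu_1$ is $O(mLh^2)=o(n)$. Under $\mu_0$ it is at most
$$(1+o(1))\alpha Lmh^2=(1+o(1))\,\kappa\,\frac{\alpha N}{n_1}\,\rho n\le(1-\gamma)\rho n.$$
So (I3) holds.

By (2), $W^2=O(mh^2e^{-L}/L)=O(\ell/L)=o(\ell)$. If $\alpha=1$, then $a=0$, so (I4) holds and $X=0$. If $\alpha<1$, then $\varepsilon,\delta\ll1$. In that case (I4) again holds, and
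$$X\le(1-\alpha)\frac{\sqrt m\,h^2}{4\lambda}=\kappa\,\frac{(1-\alpha)N}{n_0}\sqrt\ell=(\kappa+o(1))\sqrt\ell .$$
Lemma B.4 gives $n^*>(1-12\gamma)N$. Let $\gamma\to0$. ∎

## C Upper Bound (Theorem 1.1)

### C.1 Setting the threshold

We allow a general reference and weights, for use in Appendix D. Draw $\mathrm{Poi}(n)$ samples and put $\lambda_j=np_j$. Consider
$$S=\sum_jw_jf_j(Y_j),\qquad 0<w_j\le1 .$$
Write $m_w=\sum_j1/w_j$, $\|wp\|^2=\sum_jw_j^2p_j^2$ and $\Psi_j(t)=\mathbb E_{Y\sim\mathrm{Poi}(t)}f_j(Y)$.

**Lemma C.1.** *Let $0<\eta<1/4$, $d_j=2\varepsilon n/(w_jm_w)$ and $\theta_0=\ell m_w/(\eta\varepsilon^2n^2)$. Suppose that for all $j$ and all $t\ge0$, with $s=t-\lambda_j$ and $Y\sim\mathrm{Poi}(t)$:*

- ***(T1)** $0\le\Psi_j(t)\le b_+s_++b_-s_-$;*
- ***(T2)** $\Psi_j(t)\ge(1-\eta)(2d_j|s|-d_j^2)$;*
- ***(T3)** $\log\mathbb Ee^{\theta(f_j(Y)-\Psi_j(t))}\le V\theta^2\lambda_j^2+\eta|\theta|\Psi_j(t)$ for $|\theta|\le\theta_0$.*

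*Put $b=b_++b_-$. Then thresholding $S$ gives a tolerant tester with error $e^{-\ell}$, provided*
$$(1-3\eta)\,\varepsilon^2n\ge m_w\Big(\sqrt{V\ell}\,\|wp\|+(1+\eta)\frac{b\rho}4\Big).\tag{9}$$

*Proof.* The shifts $s_j=n(q_j-p_j)$ satisfy $\sum_j(s_j)_+=\sum_j(s_j)_-=n\|q-p\|_{TV}$. Let $\mu=\mathbb ES$. If $q$ is $\rho$-close, (T1) gives $\mu\le b\rho n$. If $q$ is $\varepsilon$-far, (T2) gives $\mu\ge4(1-\eta)\varepsilon^2n^2/m_w$.

Let $D=n\sqrt{V\ell}\,\|wp\|+\eta\varepsilon^2n^2/m_w$ and $\theta=\ell/D\le\theta_0$. By (T3) and independence, $\log\mathbb Ee^{\pm\theta(S-\mu)}\le\ell+\eta\theta\mu$. So each of the events $\pm(S-\mu)\ge\eta\mu+2D$ has probability at most $e^{-\ell}$. Condition (9) implies
$$(1+\eta)b\rho n+2D\le4(1-\eta)^2\varepsilon^2n^2/m_w-2D.$$
Accept when $S$ is at most the left side. ∎

### C.2 The sine statistic

Fix $K\ge1$ and a base rate $0\le\lambda\le\gamma/K$. With $s=t-\lambda$, define the entire functions
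$$\varphi(z)=\sin^2\sqrt z+\gamma\Big(1-\frac{\sin\sqrt z}{\sqrt z}\Big),\qquad G(t)=\frac1K\,\varphi(Ks)\sin^2\sqrt s .$$
Our statistic is $f=g+\frac\gamma Kg_0$, where
$$g(k)=\sum_{r=0}^k\binom krG^{(r)}(0),\qquad g_0(k)=(k-1)_++(e^\lambda-1)1_{k=0}-\lambda .$$
Since $e^tG(t)=\sum_kg(k)t^k/k!$, its mean is
$$\Psi(t)=G(t)+\frac\gamma K\,(e^{-s}-1+s).$$
The factor $\sin^2\sqrt s$ keeps $G$ bounded. The terms with $\gamma$ keep $\Psi$ positive at the zeros of the sines.

**Lemma C.2.** *The function $f$ satisfies (T1) with $b_+=(1+3\gamma)/K$ and $b_-=2\gamma/K$. It satisfies (T2) with $\eta=C\gamma$ whenever $d_j\le c\gamma^2/K$. Moreover,*
$$\Psi(t)\ge c\gamma^3\min(t^2,t)/K\qquad\text{for }t\ge(1+\gamma)\lambda.\tag{10}$$

*Proof.* For $|s|\le\gamma/K$, Taylor expansion gives $\Psi=(1+O(\gamma))s^2$. This range includes every negative $s$, since $s\ge-\lambda$.

For $z\ge0$ we have $c\gamma\min(z,1)\le\varphi(z)\le1+2\gamma$. The upper bound gives $\Psi\le(1+3\gamma)s/K$ for $s\ge0$. For $s\ge\gamma/K$ we have $\Psi\ge c\gamma^2s/K$: use $\sin^2\sqrt s\ge s/2$ when $s\le1$, and $e^{-s}-1+s\ge s/e$ when $s\ge1$.

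These three estimates give (T1). They give (T2) because $s^2\ge2d|s|-d^2$. They give (10) because $s\ge\gamma t/2$ in that range. ∎

The next bound determines how large $K$ can be.

**Lemma C.3.** *Let $\omega=\sqrt K+1$. Then $|g(k)|\le B:=Ce^{\omega^2/2}$ for all $k$.*

*Proof.* From $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ we get $|\operatorname{Im}\sqrt{t-\lambda}|\le|\operatorname{Im}\sqrt t|+\sqrt\lambda$ for complex $t$. Since $\omega\sqrt\lambda\le2$,
$$|G(t)|\le\frac CK\,e^{2\omega|\operatorname{Im}\sqrt t|}.$$
This settles $k=0$. For $k\ge1$, apply Cauchy's formula to $e^tG(t)$ on the circle $t=ke^{\mathrm i\psi}$. With $y=\sqrt k\,|\sin(\psi/2)|$, it gives
$$|g(k)|\le\frac CK\cdot\frac{k!\,e^k}{k^k}\int_{-\pi}^\pi e^{-2y^2+2\omega y}\,d\psi\le\frac{C\sqrt k}K\,e^{\omega^2/2}\int_{-\pi}^\pi e^{-2(y-\omega/2)^2}d\psi .$$
Since $y\ge\sqrt k|\psi|/\pi$, the last integral is $O(\omega/\sqrt k)$. Finally, $\omega\le2K$. ∎

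**Lemma C.4.** *For $|\theta|\le c\gamma^4e^{-\omega^2}/K$, the function $f$ satisfies (T3) with $\eta=\gamma$ and*
$$V=(1+C\gamma)\exp\big(C(K^2\lambda)^{1/3}\big).$$

*Proof.* For $|\theta|\le1$, the centered log MGF of $g_0(Y)$ is at most $C\theta^2(\lambda^2+\min(t^2,t))$. For $t\ge1$ this is (4). For $t\le1$, apply $e^x\le1+x+x^2e^{|x|}/2$ to $x=\theta(g_0(Y)-g_0(1))$.

By the same inequality, the centered log MGF of $g(Y)$ is at most $\frac12\theta^2e^{2|\theta|B}\operatorname{Var}g(Y)$. We have $|\theta|B\le\gamma$. Hölder's inequality with exponents $1/(1-\gamma)$ and $1/\gamma$ now gives
$$\log\mathbb Ee^{\theta(f(Y)-\Psi(t))}\le(1+C\gamma)\frac{\theta^2}2\operatorname{Var}g(Y)+C\gamma\theta^2\big(\lambda^2+\min(t^2,t)\big).\tag{11}$$

*Case $t\le(1+\gamma)\lambda$.* Write $G(t)=K^{-2}\Gamma(Ks)$, where $\Gamma(z)=K\varphi(z)\sin^2\sqrt{z/K}$. Uniformly in $K$, we have $|\Gamma(z)|\le Ce^{5\sqrt{|z|}}$. Cauchy's estimate on a circle of radius $r^2$ gives $|\Gamma^{(r)}(z)|\le C^r/r!$ for $|z|\le1$ and $r\ge1$. Also $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(0)=2+\gamma/3$. Since $|s|\le\lambda\le\gamma/K$,
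$$|G'(t)|\le C\lambda,\qquad G''(t)=2+O(\gamma),\qquad|G^{(r)}(t)|\le C^rK^{r-2}/r!\quad(r\ge3).$$
By (3) and the inequality $\sum_ix^i/i!^3\le e^{3x^{1/3}}$,
$$\operatorname{Var}g(Y)\le\lambda^2\Big(2+C\gamma+\sum_{r\ge3}\frac{C^r(K^2\lambda)^{r-2}}{r!^3}\Big)\le(2+C\gamma)\,\lambda^2e^{C(K^2\lambda)^{1/3}}.$$
So (11) is at most $V\theta^2\lambda^2$.

*Case $t>(1+\gamma)\lambda$.* We have $|g(1)-g(0)|=|G'(0)|\le C\lambda$. Therefore
$$\operatorname{Var}g(Y)\le\mathbb E(g(Y)-g(0))^2\le Ct\lambda^2+4B^2\Pr[Y\ge2]\le CB^2\min(t^2,t).$$
By (10), the right side of (11) is at most $C\gamma^{-3}KB^2\theta^2\Psi(t)\le\gamma|\theta|\Psi(t)$. ∎

### C.3 Putting it together

**Proposition C.5.** *Suppose Assumption 1 holds. Let $p$ be a reference on between $m$ and $2m$ elements with $\max_jp_j=O(1/m)$, and let $\Omega(1)\le w_j\le1$. Then $p$ has a tolerant tester with $(1+o(1))N_w$ samples, where*
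$$N_w=\frac{m_w}{\varepsilon^2}\Big(\sqrt\ell\,\|wp\|+\frac\rho{4L}\Big).$$

*Proof.* The two terms of $N_w$ are $\Theta(n_0)$ and $\Theta(n_1)$. Take $K=(1-\gamma)L$ and $n=(1+C_1\gamma)N_w$, for a large absolute constant $C_1$. Let $f_j$ be the sine statistic with base rate $\lambda_j$. We apply Lemma C.1 with $\ell'=\ell+\log2$ in place of $\ell$.

Since $LN\ll m$, both $K\lambda_j$ and $Kd_j$ tend to zero uniformly in $j$. By (2), $\theta_0=O(L^2e^{-L})\ll e^{-\omega^2}/K$. Lemmas C.2 and C.4 thus give (T1)–(T3) with
$$\eta=O(\gamma),\qquad b=\frac{1+O(\gamma)}L,\qquad V=(1+O(\gamma))V_0,\qquad V_0=\exp\big(O((L^2N/m)^{1/3})\big).$$

It remains to check that $(\sqrt{V_0\ell'/\ell}-1)\,n_0=o(N)$. If $N\le m/L^3$, then $V_0\to1$, and either $\ell'/\ell\to1$ or $n_0\ll N$. If $N>m/L^3$, then $V_0\le e^{O(L^{1/3})}=m^{o(1)}$, while $n_0/N\le m^{-\Omega(1)}$.

So (9) holds for large enough $C_1$. Depoissonize and let $\gamma\to0$. ∎

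*Proof of Theorem 1.1.* For uniform $p$ and $w_j=1$, we have $N_w=n_0+n_1$. Combine Propositions B.6 and C.5. ∎

## D Identity Testing (Theorem 1.4)

Taking $x=n_1/N$ shows that $\Phi\ge N$. By Cauchy–Schwarz,
$$\Phi\le N\max_x\big(x+\sqrt{1-x}\big)=\tfrac54N.$$
Equality holds when $n_1=\frac32n_0$, at $x=3/4$.

### D.1 A reference harder than uniform

If $n_1/n_0$ tends to $0$ or $\infty$, then $\Phi=(1+o(1))N$, and Proposition B.6 gives the lower bound. Otherwise $n_1=\Theta(n_0)$ and $\varepsilon,\delta\ll1$. Fix $x\in(0,1)$, and let $N_x$ be the expression maximized in $\Phi$. Set $n=(1-10\gamma)N_x$, and keep $\kappa$ as in Proposition B.6.

The reference spreads mass $3\varepsilon$ evenly over a *light* block of $m_1=\lfloor xm\rfloor$ bins. It spreads the rest evenly over a *heavy* block of $m_0=m-m_1$ bins. Split the distance $(1+3\gamma)\varepsilon$ into
$$\varepsilon_1=(1+3\gamma)\varepsilon\sqrt{xn_1/N_x},\qquad\varepsilon_0=(1+3\gamma)\varepsilon\,(1-x)^{1/4}\sqrt{n_0/N_x}.$$

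On the light block, use Lemma B.5 with $\alpha=1$ and $h=2\varepsilon_1n/m_1$. This $h$ is at most the base rate $3\varepsilon n/m_1$, and $Lh\ll1$. The total expected shift under $\mu_0$ is at most
$$(1+o(1))\,Lm_1h^2=(\kappa+o(1))\rho n,$$
and under $\mu_1$ it is $o(n)$. As in Proposition B.6, inequality (2) gives $e^{3L/4}\ll\rho n/\ell$ and $W^2=O(\ell/L)$.

On the heavy block, use $\mu_0=\mathbf 1_0$, $\mu_1=\bar\mu$ and $a=1$, with $h=2\varepsilon_0n/m_0$. Its remainder is zero, and
$$X=\frac{\varepsilon_0^2\,n}{(1-3\varepsilon)\sqrt{m_0}}=(\kappa+o(1))\sqrt\ell .$$

Conditions (I1)–(I4) hold, so Lemma B.4 gives $n^*_{\rm id}>(1-12\gamma)N_x$. Let $\gamma\to0$ and take the supremum over $x$.

### D.2 No reference is harder

**Lemma D.1.** *Let $p$ be a distribution on $[m']$, and let $v_0,v_1>0$. There are weights $w_j\in(0,1]$ such that $A=m_w/m'$ and $A'=\sqrt{m'}\,\|wp\|$ satisfy*
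$$A(A'v_0+v_1)\le\Phi(v_0,v_1)\qquad\text{and}\qquad\max_j\frac1{w_j}\le A\,m'\max_jp_j .$$

*Proof.* Let $\mathbb E$ denote the average over $j$. For $\zeta>0$, put $y_j=(m'p_j/\zeta)^{2/3}$ and $w_j=1/\max(1,y_j)$. Define
$$H=\mathbb E(1-y^3)_+,\qquad U=\mathbb E\min(y^3,y).$$
Then $A=H+U$ and $A'=\zeta\sqrt U$.

The continuous function $\zeta H/\sqrt U$ tends to $0$ as $\zeta\to0$ and to $\infty$ as $\zeta\to\infty$. Choose $\zeta$ so that it equals $v_1/v_0$. Then $v_1/H=A'v_0/U$, and so
$$\sqrt{A(A'v_0+v_1)}=\sqrt{Hv_1}+\sqrt{\zeta U^{3/2}v_0}.$$
By Hölder's inequality,
$$U\le\mathbb E[\min(y,1)\,y]\le\big(\mathbb E\min(y^3,1)\big)^{1/3}\big(\mathbb Ey^{3/2}\big)^{2/3}=(1-H)^{1/3}\zeta^{-2/3}.$$
Thus $\zeta U^{3/2}\le\sqrt{1-H}$, and the first claim follows by taking $x=H$ in $\Phi$.

For the second, let $\bar p=m'\max_jp_j\ge1$. Then $\mathbb E(m'p_j)^{2/3}\ge\bar p^{-1/3}$, so $\max_jy_j\le\bar p\,\mathbb Ey$. Finally, $A\ge\max(1,\mathbb Ey)$. ∎

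*Proof of Theorem 1.4.* Only the upper bound remains. Split element $j$ into $1+\lfloor\gamma mp_j\rfloor$ equal pieces, and send each sample to a random piece of its element. This preserves total variation distances. The new domain has size $m'\le(1+\gamma)m$, and all reference masses are at most $1/(\gamma m)$.

Apply Lemma D.1 with $v_0=n_0$ and $v_1=n_1+\gamma n_0$. Then $A\le\Phi(v_0,v_1)/v_1=O(1/\gamma)$, so all weights are $\Omega(\gamma^2)$. Proposition C.5 applies, with
$$N_w\le(1+\gamma)\,\Phi(v_0,v_1)\le(1+\gamma)(1+\sqrt\gamma)^2\,\Phi(n_0,n_1).$$
Let $\gamma\to0$. ∎

## E Free Tolerance (Theorem 1.2)

Here $\varepsilon,\delta\ll1$, $\ell\ll m$, and the reference is uniform. Put $\lambda_0=n_0/m$. Then
$$\varepsilon^2\lambda_0=\sqrt{\ell/m}\ll1,\qquad\rho_*=\varepsilon^2\min\{\lambda_0\log(1/\varepsilon),\sqrt{\lambda_0}\}.$$
Below, $n$ is always $\Theta(n_0)$, and $\lambda=n/m$.

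### E.1 Lower bounds

Put $h=2(1+3\gamma)\varepsilon\lambda$ and $\tau=h^2/\lambda\ll1$. First take $\mu_0=\mathbf 1_0$, $\mu_1=\bar\mu$, $a=1$ and $n=(1-10\gamma)n_0$. Then $W=0$ and $X\le(1-4\gamma)\sqrt\ell$, so Lemma B.4 gives $n^*\ge(1-o(1))n_0$ for every $\rho$.

If $\rho\not\ll\rho_*$, then along a subsequence $\rho\ge c_1\rho_*$ for a constant $c_1>0$. Since $n^*$ is monotone in $\rho$, we may take $\rho=c_1\rho_*$. We show that $n^*\ge(1+\Omega(1))n_0$.

*Case $\lambda_0\log^2(1/\varepsilon)\le1$.* Here $L=(2+o(1))\log(1/\varepsilon)$, $n_1=(c_1/8+o(1))n_0$ and $LN\ll m$. Proposition B.6 gives the claim.

*Case $\lambda_0\log^2(1/\varepsilon)>1$.* Here $\rho=c_1\varepsilon^2\sqrt{\lambda_0}$. For small constants $\alpha,\beta>0$, set $n=(1+\alpha/4)n_0$, $\gamma=\alpha/50$, $\bar s=\beta\sqrt\lambda$ and $v=\alpha\tau/\beta^2$. Use $a=1-\alpha$ and
$$\mu_0=(1-v)\mathbf 1_0+v\mathbf 1_{\bar s},\qquad\mu_1=\bar\mu+\frac{v\bar s}{2h}(\mathbf 1_h-\mathbf 1_{-h}).$$
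Both $v$ and $v\bar s/h$ tend to zero, and $\rho n/(\ell\bar s)\gtrsim\sqrt{m/\ell}\gg1$. Under either prior, the total expected shift is $mv\bar s\le C\alpha\rho n/(c_1\beta)$. So (I1)–(I4) hold once $\alpha$ is small relative to $c_1\beta$.

The remainder is the Poisson mixture of $\mu_1-\mu_0-a(\bar\mu-\mathbf 1_0)$. The moments of this measure of orders $0,1,2$ vanish. For $r\ge3$, its $r$th moment is at most $h^r+v\bar s^r$ in absolute value. By (5) and $M\ge P/3$,
$$W^2\le3m(\tau^3+\alpha^2\beta^2\tau^2).$$
Choose $\beta$ to be a small enough absolute constant. Then
$$D\le\Big(1-\frac\alpha2+o(1)\Big)\frac{\sqrt m\,\tau}4\le\Big(1-\frac\alpha8+o(1)\Big)\sqrt\ell .$$
Lemma B.4 gives $n^*>(1-2\gamma)n\ge(1+\alpha/8)n_0$.

### E.2 Upper bounds

Let $\rho\ll\rho_*$ and $n=(1+C_1\gamma)n_0$. We use Lemma C.1 with $w_j=1$ and with $\ell+\log2$ in place of $\ell$. Thus $d_j=2\varepsilon\lambda$ and $\theta_0=O(\varepsilon^2)$. It suffices to verify (T1)–(T3) with
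$$\eta=O(\gamma),\qquad V=1+O(\gamma),\qquad b\rho\ll\varepsilon^2\lambda .$$

*Case $\lambda\ll1$.* The quantity $K_*=\min\{\log(1/\varepsilon),\lambda^{-1/2}\}$ tends to infinity, and $\rho\ll\varepsilon^2\lambda K_*$. Choose $1\le K\ll K_*$ such that $\rho\ll\varepsilon^2\lambda K$ still holds. Then $K^2\lambda\ll1$ and $\theta_0Ke^{\omega^2}\ll1$. Lemmas C.2 and C.4 give the required conditions.

*Case $\lambda=\Omega(1)$.* We use a discrete form of the Huber statistic of [GP22]. Let $\beta=C_2\sqrt\lambda$ for a large constant $C_2$, and define $f$ by
$$\nabla^2f(k)=2\cdot1_{|k-\lambda|\le\beta},\qquad\Psi(\lambda)=\Psi'(\lambda)=0 .$$
The values of $\nabla f$ span an interval of length at most $4\beta+2$, and they have mean zero at $t=\lambda$. Hence $|\nabla f|\le B=O(\sqrt\lambda)$. Since $\Psi$ is convex, (T1) holds with $b=2B$. Also $b\rho\ll\varepsilon^2\lambda$.

For $|s|\le\sqrt\lambda$, Chebyshev's inequality gives $\Psi''\ge2(1-\gamma)$ once $C_2$ is large. By convexity,
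$$\Psi(t)\ge(1-\gamma)\min(s^2,\sqrt\lambda\,|s|).$$
This gives (T2), because $d_j\ll\sqrt\lambda$.

For (T3), note that $\theta_0\lambda\ll1$. If $|s|>\gamma\min(\lambda,\sqrt\lambda)$, the last display gives $\Psi(t)\gtrsim t$. Then (4) bounds the log MGF by $O(\theta^2\lambda t)=o(1)|\theta|\Psi(t)$.

Otherwise, apply (3) to both $f$ and $\nabla^2f$:
$$\operatorname{Var}f(Y)\le t\,\Psi'(t)^2+\frac{t^2}2\mathbb E(\nabla^2f(Y))^2\le4ts^2+2t^2\le(2+O(\gamma))\lambda^2 .$$
By (4), the MGF of $(f(Y)-\Psi(t))/\lambda$ is bounded on a fixed neighborhood of zero. The log MGF in (T3) is therefore at most $\frac12\theta^2\operatorname{Var}f(Y)+O(|\theta\lambda|^3)\le(1+O(\gamma))\theta^2\lambda^2$.

In both cases, depoissonizing and letting $\gamma\to0$ gives $n^*\le(1+o(1))n_0$. This proves Theorem 1.2. ∎

## F Convex Statistics (Theorem 1.3)

Suppose such a tester uses $n\le(1-\gamma)\rho m/(2\varepsilon^2)$ samples. Then $\lambda=n/m\ll1$. Every uniformity tester needs $\Omega(\sqrt m)$ samples [Pan08], so $\rho n\gg1$.

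Let $p$ be uniform and let $q=(1-\rho)p+\rho\mathbf 1_1$. Let $q'$ raise $\lfloor m/2\rfloor$ entries of $p$ by $\varepsilon/\lfloor m/2\rfloor$, and lower equally many by the same amount. Let $Y$ and $Y'$ be independent histograms of $n$ samples from $q$ and $q'$. We show that $Y$ majorizes $Y'$ with probability $1-o(1)$.

For integers $k\ge1$, define
$$A_k=\sum_{j\ge2}(Y_j-k)_+,\qquad A_k'=\sum_{j\ge1}(Y'_j-k)_+,\qquad F_k(x)=\mathbb E(\mathrm{Bin}(n,x)-k)_+ .$$
We have $F_k(0)=F_k'(0)=0$ and $0\le F_k''\le n^2$. Expanding around $1/m$ gives, uniformly in $k$,
$$\mathbb EA_k'\le mF_k(1/m)+(2+o(1))\varepsilon^2\lambda n,\qquad\mathbb EA_k\ge mF_k(1/m)-\lambda^2-\lambda\rho n .$$
Hence $\mathbb E(A_k'-A_k)\le(1-\gamma+o(1))\rho n$.

Increasing functions of distinct multinomial counts have nonpositive covariance [JP83]. Every count in $A_k$ or $A_k'$ has mean at most $2\lambda$, and $\sum_{k\ge1}(y-k)_+^2\le y^2(y-1)$ for integers $y\ge0$. Therefore
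$$\sum_{k\ge1}\big(\operatorname{Var}A_k+\operatorname{Var}A_k'\big)=O(m\lambda^2),\qquad\mathbb E\sum_jY_j'(Y_j'-1)=O(m\lambda^2).$$
Now $m\lambda^2/(\rho n)^2=1/(\rho^2m)\ll1$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ we have
$$\sup_k(A_k'-A_k)\le\Big(1-\frac\gamma2\Big)\rho n,\qquad\max_jY_j'\le\frac\gamma4\rho n,\qquad Y_1\ge\Big(1-\frac\gamma4\Big)\rho n .$$

On this event, $\sum_j(Y_j-k)_+\ge\sum_j(Y_j'-k)_+$ for every $k\ge1$. For $k\le\gamma\rho n/4$ this follows from the first and third bounds. For larger $k$ the right side is zero. The two histograms have the same total, so $Y$ majorizes $Y'$.

Consequently $S(Y)\ge S(Y')$ with probability $1-o(1)$, for every convex symmetric $S$. The tester accepts $q$ with probability at least $2/3$, so it accepts $q'$ with probability at least $2/3-o(1)$. This is a contradiction, since $q'$ is $\varepsilon$-far from uniform. ∎
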